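# Non-Convex Learning under Local Privacy: Tight Sample Complexity via Hidden Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy allows a server to train a model on data it never sees. Its price is well understood for convex losses, but not for non-convex ones. To reach a gradient of norm $\alpha$ in dimension $d$ at privacy level $\varepsilon$, variance-reduced methods use about $d/(\varepsilon^2\alpha^3)$ users, whereas the known lower bound is $d/(\varepsilon^2\alpha^2)$. We close this gap. For $G$-Lipschitz, $L$-smooth losses with initial suboptimality $\Delta$, the sample complexity is $\Theta(dGL\Delta/(\varepsilon^2\alpha^3))$ whenever $\varepsilon\le1$, $\alpha$ is small, and $d$ is at least polylogarithmic in the other parameters. The lower bound uses no oracle model: it covers fully interactive protocols in which users apply arbitrary randomizers to their entire data. The same construction gives the tight rate $\alpha^{-4}$ when only the population risk is smooth, and the tight rate for Goldstein stationarity. In each case, one bit per user suffices to attain the bound.

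## 1 Introduction

Machine learning increasingly relies on data held by individuals who do not trust the party that trains the model. Local differential privacy (LDP) addresses this by requiring that everything the server observes is already private (Kasiviswanathan et al., 2011; Duchi et al., 2013). Each of $n$ users holds an independent sample $z_i\sim\mathcal P$, and the server works with the population risk $F(x):=\mathbb E_{z\sim\mathcal P}f(x;z)$, $x\in\mathbb R^d$. When $f$ is non-convex, the standard goal is an *$\alpha$-stationary point*, that is, a point with $\|\nabla F(x)\|\le\alpha$.

Privately estimating a single gradient to accuracy $\alpha$ takes about $d/(\varepsilon^2\alpha^2)$ users. Private SGD pays this price about $\alpha^{-2}$ times, and variance reduction lowers the count to $\alpha^{-1}$. To our knowledge, existing lower bounds only show that it must be paid *once* (Duchi et al., 2018; Lowy et al., 2023).

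Oracle lower bounds do not decide which count is right. A user knows the whole function $f(\cdot;z_i)$ and can minimize it globally, search it for hidden structure, or report something unrelated to gradients. This freedom matters: a trusted curator with unlimited computation needs only $\tilde O(d/\alpha^2)$ samples at constant $\varepsilon$ (Section 4). Moreover, the server may return to the same user many times, which can reduce the sample complexity of other problems exponentially (Joseph et al., 2020).

In this work, we show that none of these options improves the worst-case rate under LDP.

**Contributions.**

1. We prove that every LDP protocol needs $\Omega(dGL\Delta/(\varepsilon^2\alpha^3))$ users for smooth losses. Private variance reduction is therefore optimal up to a constant.
2. When smoothness is assumed only of $F$, we prove the tight bound $dG^2L_0\Delta/(\varepsilon^2\alpha^4)$, where $L_0$ is the smoothness of $F$. We also settle the non-smooth case.
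3. We introduce two tools. One is a landscape that is *linear* in a sparse hidden table, so that it can be masked by noise. The other is an information lower bound for following noisy pointers under *fully interactive* LDP.

## 2 Related work

**Local Privacy.** Duchi et al. (2013, 2018) obtained minimax rates for mean estimation and convex risk minimization. Acharya et al. (2021) proved convex lower bounds for adaptively privatized gradients. Duchi and Rogers (2019) and Joseph et al. (2019) proved estimation and testing lower bounds under full interaction. Joseph et al. (2019, 2020) also used pointer problems to separate models of interaction. Our pointer problem is designed to remain hard in the strongest of these models.

**Private Non-Convex Optimization.** Private variance reduction was developed by Tran and Cutkosky (2022) and Arora et al. (2023) with a trusted curator. The closest work to ours is Lowy et al. (2023), who do without one. Specialized to one record per user, their bounds for the empirical risk under approximate privacy leave the gradient norm between $\sqrt d/(\varepsilon\sqrt n)$ and $(\sqrt d/(\varepsilon\sqrt n))^{2/3}$, up to logarithms. We show that the latter is the true rate for the population risk.

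**Lower Bounds for Stationary Points.** Carmon et al. (2020) and Arjevani et al. (2023) proved tight oracle bounds with chains that reveal one direction at a time. We borrow this principle, and our choice of length scales follows Arjevani et al. Query bounds in low dimension appear in Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and two recent preprints (arXiv:2612.39689; arXiv:2612.42959). Kornowski (2026) treats the non-smooth case. All these results restrict access to the function to pointwise queries, and none concerns privacy. Babichenko et al. (2019) remove the query restriction for discrete local search between two parties.

## 3 Formal Statements & Insights

This section states the results and explains the main ideas. Complete proofs are in the appendix.

**Assumptions and Notation.** Each loss $f(\cdot;z)$ is continuously differentiable, $G$-Lipschitz, and $L$-smooth, meaning that its gradient is $L$-Lipschitz. We allow $L=\infty$. The risk $F$ is $L_0$-smooth and $F(0)-\inf F\le\Delta$. The loss $f$ is public and $\mathcal P$ is unknown. Throughout, $0<\varepsilon\le1$ and $0<\alpha\le G$. Norms are Euclidean or operator norms, and $c,C$ are positive absolute constants that may change between occurrences.

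**Definition 3.1 (LDP protocol).** A protocol has an arbitrary finite number of rounds. In each round, the server uses the transcript so far to choose a user $i$ and a Markov kernel, and receives a message drawn from this kernel given $z_i$. Users may be chosen repeatedly. The transcript includes the server's coins and determines the output. The protocol is $\varepsilon$-LDP if changing one $z_i$ changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

This also covers users with persistent private coins, by conditioning those coins on the user's past messages. The rates are governed by

$$K:=\Delta\cdot\min\left\{\frac{L}{G\alpha},\frac{L_0}{\alpha^2}\right\}.$$

### 3.1 Arbitrary Protocols

**Theorem 3.2.** *There are absolute constants $c,C$ for which the following holds. Suppose that*

$$K\ge C,\qquad G\ge C\alpha\log^3K,\qquad d\ge C\log^2\frac{KG}{\varepsilon\alpha}.\tag{1}$$

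*Then there are a loss $f$ and a finite family of distributions satisfying the assumptions, such that any $\varepsilon$-LDP protocol that finds an $\alpha$-stationary point with probability at least $1/2$ for every member of the family has*

$$n\ge c\,K\cdot\frac{dG^2}{\varepsilon^2\alpha^2}.$$

**Observations on the lower bound:**

1. The second factor is the cost of one private gradient. The theorem says that this cost must be paid $\Omega(K)$ times.
2. In the usual setting $L_0=L$, we have $K=L\Delta/(G\alpha)$, and the bound is $c\,dGL\Delta/(\varepsilon^2\alpha^3)$.
3. For fixed $G,L,L_0,\Delta$, condition (1) only asks that $\alpha$ be small and that $d\gtrsim\log^2(1/(\varepsilon\alpha))$.

The proof hides $\Theta(K)$ random directions, called *keys*, in the risk. Half of them carry $\Omega(d)$ bits each, and every stationary point reveals the last one. The risk is linear in a table that stores each key at an address containing the previous key.

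Every user holds a table of random signs. Only a fraction $p\asymp\alpha/G$ of the users have signs biased toward the stored keys, and one table is too noisy to decode. We show that a successful transcript contains $\Omega(d)$ bits about *each* long key, while each user contributes $O(p^2\varepsilon^2)$ bits about all long keys together.

### 3.2 One-Bit Protocols

The matching upper bound combines known ingredients: the estimator of Nguyen et al. (2017) and Fang et al. (2018), and the half-space mechanism of Duchi et al. (2018). Public randomness reduces each message to one bit, as in Bassily and Smith (2015).

**Theorem 3.3.** *For every loss satisfying the assumptions, there is an $\varepsilon$-LDP protocol in which each user sends a single bit, which finds an $\alpha$-stationary point with probability at least $2/3$, and which has*

$$n\le C\,(1+K)\cdot\frac{dG^2}{\varepsilon^2\alpha^2}.$$

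**Observations on optimality:**

1. Under (1), the two theorems match with no logarithmic gap.
2. Long messages, repeated access to users, and unlimited local computation save at most a constant factor.
3. Variance reduction improves the order of the rate exactly when $L/L_0\ll G/\alpha$.

### 3.3 Non-Smooth Losses and Approximate Privacy

A point $x$ is *$(\beta,\alpha)$-Goldstein stationary* if the convex hull of $\{\nabla F(y):\|y-x\|\le\beta\}$ contains a vector of norm at most $\alpha$.

**Corollary 3.4.** *Drop both smoothness bounds, and assume (1) with $K:=\Delta/(\beta\alpha)$. The $\varepsilon$-LDP sample complexity of finding a $(\beta,\alpha)$-Goldstein stationary point with probability $2/3$ is $\Theta(dG^2\Delta/(\varepsilon^2\beta\alpha^3))$.*

**Corollary 3.5.** *Let $\varepsilon\le1/2$ and $\delta\le1/(6n)$. The bound of Theorem 3.2 also holds for protocols that succeed with probability $2/3$ and query each user once, through an adaptively chosen $(\varepsilon,\delta)$-private randomizer.*

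### Scaling Rules: Trading Users for Accuracy

| Smoothness assumed of | Users needed, up to constants | Cost of halving $\alpha$ |
|---|---|---|
| Every loss | $dGL\Delta/(\varepsilon^2\alpha^3)$ | $\times 8$ |
| The risk only | $dG^2L_0\Delta/(\varepsilon^2\alpha^4)$ | $\times 16$ |
| Neither (radius $\beta$) | $dG^2\Delta/(\varepsilon^2\beta\alpha^3)$ | $\times 8$ |

In every row, $n$, $\varepsilon$, and $d$ affect the attainable accuracy only through $n\varepsilon^2/d$.

## 4 Local and Central Privacy

For mean estimation, moving from a trusted curator to LDP leaves the exponent of $\alpha$ in the sample complexity unchanged. For stationary points, it changes the exponent.

To see this, recall a standard argument for the curator. A minimizer of $F(x)+\frac\alpha4\|x\|$ is $\frac\alpha4$-stationary and has norm at most $4\Delta/\alpha$. An $\frac{\alpha}{4L_0}$-net of this ball therefore contains an $\frac\alpha2$-stationary point. Apply the exponential mechanism (McSherry and Talwar, 2007) to the net, scoring each point by the norm of its empirical gradient. By vector concentration and a union bound, this finds an $\alpha$-stationary point from

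$$O\left(\Big(\frac{G^2}{\alpha^2}+\frac{G}{\varepsilon\alpha}\Big)\,d\log\Big(2+\frac{L_0\Delta}{\alpha^2}\Big)\right)$$

samples. Thus the curator pays logarithmically for a long descent, while Theorem 3.2 shows that a local protocol pays linearly.

## 5 Conclusions

We determined the sample complexity of locally private non-convex optimization. Under (1): 1) it is the cost of one private gradient multiplied by $K$; 2) gradient methods with one bit per user attain it; 3) the same conclusion holds for non-smooth losses; 4) its exponent in the accuracy is strictly larger than under central privacy.

**Future work.** Natural next cases are $\varepsilon\gg1$, constant dimension, and users who hold several samples.

---

## A Theoretical framework

### A.1 Transcripts

In the lower bound, the data domain $\mathcal Z$ is finite. Write $\mu(\psi)$ for the mean of $\psi$ under $\mu$. Let $\tau_t$ be the transcript after $t$ rounds and $\tau=\tau_{\bar t}$ the final transcript. Let $P_\mu$ be the law of $\tau$ when the data are i.i.d. from $\mu$.

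We use the standard factorization of transcripts. Every kernel has a density with respect to its average over $\mathcal Z$. Hence the density of $\tau_t$ given the data is $\prod_i\varphi_{i,t}(z_i)$, where $\varphi_{i,t}$ depends on $\tau_t$ and collects the messages of user $i$. Set $\psi_{i,t}:=\varphi_{i,t}/\max_z\varphi_{i,t}(z)$. Since $\tau_t$ is a function of $\tau$, it is $\varepsilon$-private. The following therefore hold almost surely.

- **(F1)** We have $e^{-\varepsilon}\le\psi_{i,t}\le1$ and $\psi_{i,0}\equiv1$. In each round, only the speaker's function changes.
- **(F2)** The likelihood ratio of $\tau_t$ between independent data $z_i\sim\mu_i$ and independent data $z_i\sim\nu_i$ is $\prod_i\mu_i(\psi_{i,t})/\nu_i(\psi_{i,t})$. Under the latter law, it is a martingale with mean one.

### A.2 Technical Results

The first lemma is a variant of the testing bound of Joseph et al. (2019).

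**Lemma A.1.** *If $\mu=(1-p)\nu+p\nu'$, then $\mathrm{KL}(P_\mu\|P_\nu)\le11\,np^2\varepsilon^2$.*

*Proof.* Let $X_i:=\mu(\psi_{i,\bar t})/\nu(\psi_{i,\bar t})$. By (F2), the divergence is $\sum_i\mathbb E_{P_\mu}\log X_i$, and $\mathbb E_{P_\mu}[1/X_i]=1$. By (F1), $X_i\ge1/e$ and $|X_i-1|\le p(e^\varepsilon-1)\le2p\varepsilon$. Take expectations in
$$\log X_i\le X_i-1=(1-1/X_i)+(X_i-1)^2/X_i$$
and use $4e\le11$. ∎

Fix $\rho:=1/10$. The second lemma combines random packing with soft covering (Wyner, 1975).

**Lemma A.2.** *For every $k\ge C$, there is a set $V\subset\{\pm k^{-1/2}\}^k$ of size $\lceil e^{k/20}\rceil$ such that distinct $v,v'\in V$ satisfy $\langle v,v'\rangle\le1/2$ and, for $z$ uniform on $\{\pm1\}^k$,*
$$\mathbb E_z\Big[\Big(\frac1{|V|}\sum_{v\in V}\prod_{i=1}^k(1+\rho\sqrt k\,v_iz_i)\Big)^2\Big]\le4.$$

*Proof.* Draw $N=\lceil e^{k/20}\rceil$ vectors independently and uniformly. By Hoeffding's inequality, the first condition fails with probability at most $N^2e^{-k/8}<1/2$. The displayed quantity has expectation $1-1/N+(1+\rho^2)^k/N\le2$, so it exceeds $4$ with probability at most $1/2$. ∎

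### A.3 Limitations

Our bounds are worst-case. A data point in the hard instance is a table of size exponential in $d$, so structured losses may admit better rates. For approximate privacy, we only treat protocols that query each user once.

## B The Landscape

Fix $M\ge2$, and let $k:=\lfloor d/(2M)\rfloor$ be large enough for Lemma A.2. Write $x=(w_1,\dots,w_M)$ with $w_m\in\mathbb R^{k_m}$, where $k_2=\dots=k_M=k$ and $k_1=d-(M-1)k\ge d/2$. Let $V_m\subset\mathbb R^{k_m}$ be given by Lemma A.2.

### B.1 Building Blocks

For $v\in V_m$, define
$$q_v(w):=10\langle v,w\rangle-9\|w\|.$$
Then $q_v(w)\le\|w\|$. For $w\ne0$, we have $\|\nabla q_v\|\le19$ and $\|\nabla^2q_v\|\le9/\|w\|$. If $q_v(w)>0$, the angle between $v$ and $w$ is below $30^\circ$. Distinct keys are at least $60^\circ$ apart, so **the cones $\{q_v>0\}$, $v\in V_m$, are disjoint**.

For $R\ge2s>0$, let $\operatorname{ramp}_{s,R}$ be a $C^2$ function that vanishes on $(-\infty,s]$ and has second derivative at most $2/s$ in absolute value. We require its derivative to lie in $[0,1]$, to equal $1$ on $[2s,R]$, and to vanish on $[R+s,\infty)$. Its maximum then lies in $[R-2s,R]$.

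Set $s_m:=3m^2$, $R_m:=2^m/m^2+16s_m$, and $D_0:=0$. Define
$$g_m:=\frac{\operatorname{ramp}_{4s_m,R_m}}{\max\operatorname{ramp}_{4s_m,R_m}},\qquad
u_m:=12\operatorname{ramp}_{1,R_m+4s_m}+\frac{D_{m-1}}{R_m-8s_m}\operatorname{ramp}_{s_m,R_m+4s_m},$$
and $D_m:=D_{m-1}+\max u_m+40$. The gate $g_m$ is $0$ up to $4s_m\ge12$ and is $1$ from $R_m+4s_m$ on. It satisfies
$$0\le g_m'\le\frac1{R_m-8s_m}\le\frac2{R_m},\qquad|g_m''|\le\frac1{s_mR_m}.$$

Finally, fix a non-increasing $C^2$ function $\chi$ with $\chi=1$ on $(-\infty,4]$, $\chi=0$ on $[10,\infty)$, and $|\chi'|\le1/4$. The *hint* toward $v$ is
$$J_v(w):=\chi(\|w\|)\,(20+2\langle v,w\rangle)\in[0,40].$$
The compositions of $g_m,u_m,\chi$ with $q_v$ or $\|\cdot\|$ are constant near $w=0$, so all functions below are $C^2$.

**Lemma B.1.** *We have $D_m\le C2^m$. The function $u_m\circ q_v$ is bounded by $C2^m$, its gradient by $Cm^2$, and its Hessian by $C$.*

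*Proof.* Since $R_m\ge16s_m\ge48$,
$$D_m\le D_{m-1}+(R_m+4s_m)\Big(12+\frac{D_{m-1}}{R_m-8s_m}\Big)+40\le2\Big(1+\frac{12s_m}{R_m}\Big)D_{m-1}+16R_m.$$
Both $\sum s_m/R_m$ and $\sum R_m2^{-m}$ converge, so $D_m2^{-m}$ is bounded. The coefficient of the second ramp in $u_m$ is thus at most $Cm^2$, which gives the first two bounds on $u_m\circ q_v$.

The Hessian is at most $361|u_m''|+9u_m'/\|w\|$. The first ramp is active only when $\|w\|\ge1$ and contributes at most $C$. The second is active only when $\|w\|\ge s_m$ and contributes at most $Cm^2/s_m\le C$. ∎

### B.2 Stationary Points

A *key tree* of height $m$ consists of a root key $v\in V_m$ and a left and a right key tree of height $m-1$. The tree of height $0$ is empty.

To each tree we attach functions $H$ and $E$, starting from $H=0$ and $E=1$ for the empty tree. Let $(H^-,E^-)$ and $(H^+,E^+)$ belong to the left and right subtrees. With $y=(w_1,\dots,w_{m-1})$ and $w=w_m$, set
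$$\begin{aligned}
H(y,w)&:=\big(1-g_m(\|w\|)\big)H^-(y)+g_m(q_v(w))H^+(y)+u_m(q_v(w))+E^-(y)J_v(w),\\
E(y,w)&:=g_m(q_v(w))\,E^+(y).
\end{aligned}\tag{2}$$
The coefficients of $H^-$ and $H^+$ sum to at most $1$. By induction, $0\le H\le D_m$ and $0\le E\le1$.

The landscape is $B_m-H$, where $B_m:=\sum_{l\le m}\sqrt{1+\|w_l\|^2}$. Informally, $E=1$ means that the tree has been solved. Solving the left subtree switches on a hint, which leads into a cone, at the end of which lies the right subtree.

**Lemma B.2.** *For every key tree of height $m$ and every $\zeta\ge0$, the function $\Phi:=B_m-H-\zeta E$ satisfies $\|\nabla\Phi\|\ge1/4$ wherever $E<1$.*

*Proof.* We use induction on $m$; for $m=0$ the claim is vacuous. Fix a point with $E<1$, and put $r:=\|w\|$ and $q:=q_v(w)$. For $w\ne0$,
$$\nabla_w\Phi=(a+9b)\frac wr-\big(10b+2\chi(r)E^-\big)v,\tag{3}$$
where
$$a:=\frac r{\sqrt{1+r^2}}+g_m'(r)H^-+|\chi'(r)|(20+2\langle v,w\rangle)E^-,\qquad b:=u_m'(q)+g_m'(q)(H^++\zeta E^+).$$
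Every summand of $a$ and $b$ is non-negative. Therefore
$$\langle\nabla_w\Phi,v\rangle\le a-u_m'(q)-2\chi(r)E^-,\tag{4}$$
and this also holds at $w=0$. We distinguish four cases.

1. *$g_m(q)=1$.* Then $g_m(r)=1$, $J_v(w)=0$, and $E^+(y)<1$. Hence $\nabla_y\Phi=\nabla(B_{m-1}-H^+-\zeta E^+)$, and the induction hypothesis applies.

2. *$r\le4$.* Then $g_m(r)=g_m(q)=0$. If $E^-(y)<1$, apply the induction hypothesis to the left subtree with $J_v(w)\ge0$ in the role of $\zeta$. If $E^-(y)=1$, then $a\le1$ and $\chi(r)=1$, so the right side of (4) is at most $-1$.

3. *$r>4$ and $q\le r/2$.* Then $\langle v,w/r\rangle\le0.95$, so $w/r$ is at distance at least $0.31$ from the ray $\mathbb R_+v$. Since $a\ge4/\sqrt{17}$, equation (3) gives $\|\nabla_w\Phi\|\ge0.31a>1/4$.

4. *$r>4$, $q>r/2$, and $g_m(q)<1$.* Then $2<q<R_m+4s_m$, so the first ramp contributes $12$ to $u_m'(q)$. If $g_m'(r)>0$, then $r>4s_m$ and $q>2s_m$, so the second ramp contributes $D_{m-1}/(R_m-8s_m)\ge g_m'(r)H^-$. The other two summands of $a$ total at most $11$. Thus the right side of (4) is at most $-1$. ∎

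From now on, the tree has height $M$. Number its $T:=2^M-1$ nodes in the order left subtree, root, right subtree. Node $j$ has level $m(j)$ and key $v_j\in V_{m(j)}$. The leaves have level $1$ and are exactly the odd nodes. Write $\mathbf v=(v_1,\dots,v_T)$, and let $H_{\mathbf v}$ be the function (2) for this tree.

The function $E$ has $g_1(q_{v_T}(w_1))$ as a factor. Lemma B.2 with $\zeta=0$ therefore gives
$$\|\nabla(B_M-H_{\mathbf v})(x)\|<\tfrac14\quad\Longrightarrow\quad v_T\text{ is the unique }v\in V_1\text{ with }q_v(w_1)>0.\tag{5}$$

### B.3 Linear Representation

Let $\gamma_{l,*}:=1-g_l(\|w_l\|)$, and let $\gamma_{l,v}:=g_l(q_v(w_l))$ for $v\in V_l$. Since the cones are disjoint, sums over $o\in V_l\cup\{*\}$ satisfy
$$\sum_o\gamma_{l,o}\le1,\qquad\sum_o\|\nabla\gamma_{l,o}\|\le\frac C{R_l},\qquad\sum_o\|\nabla^2\gamma_{l,o}\|\le\frac C{s_lR_l}\le C2^{-l}.\tag{6}$$

An *address* of level $m$ is a tuple $\omega=(\omega_l)_{l\ne m}$, with $\omega_l\in V_l$ for $l<m$ and $\omega_l\in V_l\cup\{*\}$ for $l>m$. A *table* $z$ has the following real entries:

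- one *cone entry* $z(m,\omega_{>m},v)$ for every $m$, every $\omega_{>m}$, and every $v\in V_m$;
- one *hint record* $(z_0(m,\omega),z_1(m,\omega))\in\mathbb R\times\mathbb R^{k_m}$ for every $m$ and every address $\omega$ of level $m$.

Cone entries with $m\ge2$ are called *coarse*, and all other entries are called *fine*. Define $H^z:=\sum_m(U_m^z+W_m^z)$, where
$$\begin{aligned}
U_m^z&:=\sum_{\omega_{>m},\,v}z(m,\omega_{>m},v)\,u_m(q_v(w_m))\prod_{l>m}\gamma_{l,\omega_l},\\
W_m^z&:=\sum_\omega\chi(\|w_m\|)\Big(20z_0(m,\omega)+\frac{2\langle z_1(m,\omega),w_m\rangle}{\sqrt{k_m}}\Big)\prod_{l\ne m}\gamma_{l,\omega_l}.
\end{aligned}$$
The function $H^z$ is linear in $z$.

The address $\omega$ of node $j$ is defined as follows.

- For $l>m(j)$, let $i$ be the ancestor of $j$ at level $l$. Set $\omega_l=*$ if $j<i$, and $\omega_l=v_i$ if $j>i$.
- For $l<m(j)$, let $\omega_l$ be the key of the rightmost level-$l$ node in the left subtree of $j$.

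The *planted table* $\theta(\mathbf v)$ is zero except in two places for each node $j$. The *cone of $j$* is the entry $(m(j),\omega_{>m(j)},v_j)$, and is set to $1$. The *hint of $j$* is the record $(m(j),\omega)$, and is set to $(1,\sqrt{k_{m(j)}}\,v_j)$. All entries lie in $\{0,\pm1\}$, and unrolling (2) gives $H^{\theta(\mathbf v)}=H_{\mathbf v}$.

We need three properties of these positions.

- **(P1)** Different nodes use different positions, whatever the keys are. Indeed, the level and the pattern of $*$'s identify the node.
- **(P2)** The address of $j$ depends only on $v_{<j}$, and for $j\ge2$ it has $v_{j-1}$ as a component. Indeed, $j-1$ is an ancestor of $j$ if $j$ is odd, and is the rightmost leaf of its left subtree if $j$ is even.
- **(P3)** The coarse part of $\theta(\mathbf v)$ depends only on the keys of even nodes.

**Lemma B.3.** *If all entries of $z$ lie in $[-1,1]$, then $\|\nabla^2H^z\|\le C$ and $\|\nabla H^z\|\le CM^3$ everywhere. If the coarse entries also vanish, then $\|\nabla H^z\|\le C$.*

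*Proof.* By (6), the product rule, and $\sum_l1/R_l<\infty$, each $W_m^z$ has gradient and Hessian at most $C$. It is supported on the closed set where $\|w_m\|\le10$ and $\|w_l\|\ge12$ for all $l<m$. These sets are disjoint for different $m$, so $\sum_mW_m^z$ obeys the same bounds.

For the cones, we use Lemma B.1, (6), and $\sum_{l>m}1/R_l\le Cm^22^{-m}$. First,
$$\|\nabla U_m^z\|\le Cm^2+C2^m\sum_{l>m}R_l^{-1}\le Cm^2,$$
which proves both gradient bounds.

Next, the diagonal block $(l,l)$ of $\nabla^2U_m^z$ vanishes for $l<m$ and has norm at most $C2^{m-l}$ for $l\ge m$. After summing over $m$, every diagonal block has norm at most $C$, and hence so does the block-diagonal part. The norms of the off-diagonal blocks of $\nabla^2U_m^z$ add up to at most
$$Cm^2\sum_{l>m}R_l^{-1}+C2^m\Big(\sum_{l>m}R_l^{-1}\Big)^2\le Cm^42^{-m},$$
which is summable in $m$. ∎

## C The Lower Bound

### C.1 The Data Distribution

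Let $\mathcal Z$ be the set of tables with entries $\pm1$. For a table $\theta$ with entries in $\{0,\pm1\}$, let $\pi_\theta$ be the product law on $\mathcal Z$ with mean $\rho\theta$. Let $\theta^{\mathrm{co}}$ be $\theta$ with its fine entries set to zero. For $p\in(0,1]$, define
$$\mu_\theta:=p\,\pi_\theta+(1-p)\,\pi_{\theta^{\mathrm{co}}}.$$
The keys are drawn independently and uniformly, and the data are then i.i.d. from $\mu_{\theta(\mathbf v)}$.

**Theorem C.1.** *Suppose that $k\ge C\log(nT)$ for a sufficiently large $C$. If an $\varepsilon$-LDP protocol outputs $v_T$ with probability at least $1/2$, then $n\ge c\,2^Md/(p^2\varepsilon^2)$.*

The proof is a hybrid argument in the spirit of Bennett et al. (1997). For $1\le j\le T+1$, let $\theta^j$ retain only the hints of nodes $i\le j$ and the cones of nodes $i<j$. Put $\mu^j:=\mu_{\theta^j}$. Then $\mu^j$ depends only on $v_{\le j}$, and $\mu^{T+1}$ is the true data law. We treat $v_{T+1}$ as a dummy variable and write
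$$\kappa_j:=4e^{-k_{m(j)}/50}.$$

### C.2 One Table Hides the Next Key

The next lemma uses the orthogonality argument of statistical query lower bounds (Blum et al., 1994).

**Lemma C.2.** *Fix $j\le T$, the keys $v_{<j}$, and a function $\psi:\mathcal Z\to[-1,1]$. Then*
$$\mathbb E_{v_j,v_{j+1}}\big|\mu^{j+1}(\psi)-\mu^j(\psi)\big|\le\kappa_j.$$

*Proof.* It suffices to treat the two mixture components separately. We start with $\pi_{\theta^j}$ and $\pi_{\theta^{j+1}}$.

Let $\theta^\circ$ retain the hints and cones of nodes $i<j$, and take norms and inner products in $L^2(\pi_{\theta^\circ})$. Write $v=v_j$ and $v'=v_{j+1}$. The density $r_v$ of $\pi_{\theta^j}$ depends only on the hint record of $j$, whose position is fixed. It satisfies $\|r_v\|^2=(1+\rho^2)^{k_{m(j)}+1}$.

The density of $\pi_{\theta^{j+1}}$ is $r_vQ_{v,v'}$. Here $Q_{v,v'}\ge0$ has mean one and depends only on a set $S_v$ of entries, namely the cone of $j$ and, if $j<T$, the hint of $j+1$. By (P1) and (P2), the sets $S_v$ do not depend on $v'$ and are pairwise disjoint. They also avoid the hint of $j$ and the support of $\theta^\circ$. Lemma A.2 gives $\|\mathbb E_{v'}Q_{v,v'}\|\le2(1+\rho^2)$, where the extra factor accounts for the two entries planted with the constant $1$.

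Let $s_{v,v'}$ be the sign of $\langle\psi,r_v(Q_{v,v'}-1)\rangle$, and set
$$h_v:=r_v\cdot\mathbb E_{v'}\big[s_{v,v'}(Q_{v,v'}-1)\big].$$
The second factor is centered and depends only on $S_v$, so the functions $h_v$ are orthogonal. This factor is also independent of $r_v$ and is bounded in absolute value by $\mathbb E_{v'}Q_{v,v'}+1$. Hence $\|h_v\|\le4e^{k_{m(j)}/200}$, and
$$\mathbb E_{v,v'}\big|\pi_{\theta^{j+1}}(\psi)-\pi_{\theta^j}(\psi)\big|=\langle\psi,\mathbb E_vh_v\rangle\le\frac{4e^{k_{m(j)}/200}}{\sqrt{|V_{m(j)}|}}\le\kappa_j.$$

For the coarse component, repeat the argument with the coarse part of $\theta^\circ$. Now $r_v=1$, and $Q_{v,v'}$ involves at most the cone of $j$. ∎

### C.3 Every Key Must Be Learned

Set $\eta:=1/(4nT)$. Let $\mathcal A_j(t)$ be the event that
$$\big|\mu^{j+1}(\psi_{i,t'})-\mu^j(\psi_{i,t'})\big|>\eta\quad\text{for some user }i\text{ and some }t'\le t.$$
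This event is determined by $(v_{\le j+1},\tau_t)$, increases with $t$, and is empty at $t=0$.

**Lemma C.3.** *Fix $j\le T$, the keys $v_{<j}$, and a law $\nu$ on $\mathcal Z$. If $\tau\sim P_\nu$ is independent of $(v_j,v_{j+1})$, then $\Pr(\mathcal A_j(\bar t))\le11n^2T\kappa_j$.*

*Proof.* Fix the keys and a user $i$. By (F2),
$$Y_t:=\frac{\mu^{j+1}(\psi_{i,t})-\mu^j(\psi_{i,t})}{\nu(\psi_{i,t})}$$
is a difference of two martingales, and by (F1) its denominator lies in $[1/e,1]$. By Doob's inequality, the probability that its numerator ever exceeds $\eta$ in absolute value is at most
$$\frac{\mathbb E|Y_{\bar t}|}\eta\le\frac e\eta\,\mathbb E\big|\mu^{j+1}(\psi_{i,\bar t})-\mu^j(\psi_{i,\bar t})\big|.$$
Average over $(v_j,v_{j+1})$, applying Lemma C.2 for each fixed $\tau$. A union bound over users gives $en\kappa_j/\eta\le11n^2T\kappa_j$. ∎

**Proposition C.4.** *Under the assumptions of Theorem C.1, every odd $j<T$ satisfies $I(v_j;\tau\mid v_{<j})\ge d/400$.*

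*Proof.* Let $\mathbb P$ be the true law of $(\mathbf v,\tau)$. Let $\mathbb P^j$ be the law with uniform keys and $\tau\sim P_{\mu^j}$. Under $\mathbb P^j$, the keys $v_{>j}$ are independent of $(v_{\le j},\tau)$.

*Step 1: a stopped change of measure.* Let $\mathcal F_t$ be generated by $(\mathbf v,\tau_t)$. Let $\sigma$ be the first time at which some $\mathcal A_l$ with $j\le l\le T$ holds, and let $\sigma=\bar t$ if there is none. The density of $\mathbb P$ with respect to $\mathbb P^j$ on $\mathcal F_\sigma$ is
$$\prod_i\frac{\mu^{T+1}(\psi_{i,\sigma})}{\mu^j(\psi_{i,\sigma})}.$$
The factor of the user who speaks in round $\sigma$ is at most $e$. Every other user has $\psi_{i,\sigma}=\psi_{i,\sigma-1}$, so telescoping over $l$ bounds that user's factor by $1+eT\eta$. Since $(1+eT\eta)^n\le e^{e/4}<2$,
$$\mathbb P(\mathcal E)\le2e\,\mathbb P^j(\mathcal E)\qquad\text{for all }\mathcal E\in\mathcal F_\sigma.\tag{7}$$

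*Step 2: an event that involves no later key.* Given $(v_{\le j},\tau_t)$, consider the fraction of values of $v_{j+1}$ for which $\mathcal A_j(t)$ holds. Let $\mathcal L(t)$ be the event that this fraction exceeds $1/100$. It increases with $t$ and is empty at $t=0$.

The following three events lie in $\mathcal F_\sigma$, and each has $\mathbb P^j$-probability at most $1/100$.

1. *No $\mathcal A_l$ with $l\ge j$ ever holds, and the output is $v_T$.* As $j<T$, this has probability at most $1/|V_1|$.
2. *$\mathcal A_l(\sigma)$ holds for some $l>j$.* For each such $l$, apply Lemma C.3 with $\nu=\mu^j$, conditionally on $v_{<l}$. The total probability is at most $44n^2T^2e^{-k/50}$.
3. *$\mathcal A_j(\sigma)$ holds and $\mathcal L(\sigma)$ fails.* Let $t^*$ be the last time at which $\mathcal L$ fails, which is a function of $(v_{\le j},\tau)$. The event implies $\mathcal A_j(t^*)$. Given $(v_{\le j},\tau)$, the key $v_{j+1}$ is uniform, so this has probability at most $1/100$.

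If the output is correct and none of these events occurs, then $\mathcal L(\bar t)$ holds. By (7),
$$\mathbb P(\mathcal L(\bar t))\ge\frac12-\frac{6e}{100}\ge\frac13.$$

*Step 3: comparison with an independent key.* Let $\mathbb Q$ be the law of $(v_{\le j},\tau)$ obtained by sampling from $\mathbb P$ and then replacing $v_j$ with a fresh uniform key. Given the original keys, $\tau$ has a law of the form $P_\nu$ and is independent of fresh values of $(v_j,v_{j+1})$. Lemma C.3 and Markov's inequality give
$$\mathbb Q(\mathcal L(\bar t))\le1100n^2T\kappa_j=4400n^2Te^{-k_1/50},$$
where we used $m(j)=1$.

The conditional mutual information is the divergence of the $\mathbb P$-law of $(v_{\le j},\tau)$ from $\mathbb Q$. By data processing,
$$I(v_j;\tau\mid v_{<j})\ge\frac13\Big(\frac{k_1}{50}-\log(4400n^2T)\Big)-\log2\ge\frac{k_1}{200}\ge\frac d{400}.\qquad∎$$

*Proof of Theorem C.1.* There are $2^{M-1}-1\ge2^M/4$ odd nodes below $T$. The keys are independent, so also conditioning on the remaining even keys cannot decrease $I(v_j;\tau\mid v_{<j})$. Proposition C.4 and the chain rule give
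$$\frac{2^Md}{1600}\le\sum_{j\text{ odd}}I(v_j;\tau\mid v_{<j},\mathbf v_{\mathrm{even}})=I(\mathbf v_{\mathrm{odd}};\tau\mid\mathbf v_{\mathrm{even}}).$$
By (P3), the law $\nu:=\pi_{\theta(\mathbf v)^{\mathrm{co}}}$ depends only on $\mathbf v_{\mathrm{even}}$. The right side is therefore at most $\mathbb E\,\mathrm{KL}(P_{\mu_{\theta(\mathbf v)}}\|P_\nu)$, which is at most $11np^2\varepsilon^2$ by Lemma A.1. ∎

### C.4 Proof of Theorem 3.2

For $z\in\mathcal Z$, form $\tilde z$ by dividing the fine entries by $\rho p$ and the coarse entries by $\rho$. Under $\mu_{\theta(\mathbf v)}$, we have $\mathbb E\tilde z=\theta(\mathbf v)$. For a length scale $\lambda>0$, define
$$f(x;z):=5\alpha\lambda\,(B_M-H^{\tilde z})(x/\lambda).$$
This loss does not depend on the keys. By linearity, its risk is $F(x)=5\alpha\lambda\,(B_M-H_{\mathbf v})(x/\lambda)$.

We have $\|\nabla B_M\|\le\sqrt M$ and $\|\nabla^2B_M\|\le1$, and $B_M$ is minimized at $0$. Suppose that $p\le M^{-3}$. Apply Lemma B.3 to $\theta(\mathbf v)$ and, separately, to the fine and coarse parts of $z$. Together with Lemma B.1, this gives an absolute constant $C_1\ge1$ such that
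$$\|\nabla f\|\le\frac{C_1\alpha}p,\qquad\|\nabla^2f\|\le\frac{C_1\alpha}{p\lambda},\qquad\|\nabla^2F\|\le\frac{C_1\alpha}\lambda,\qquad F(0)-\inf F\le C_1\alpha\lambda2^M.$$
Choose
$$p:=\frac{C_1\alpha}G,\qquad\lambda:=C_1\max\Big\{\frac GL,\frac\alpha{L_0}\Big\}=\frac{C_1\Delta}{\alpha K},\qquad M:=\Big\lfloor\log_2\frac K{C_1^2}\Big\rfloor.$$
The first two conditions in (1) give $M\ge2$ and $p\le M^{-3}$. The four bounds above are then at most $G$, $L$, $L_0$, and $\Delta$, respectively.

By (5), every $\alpha$-stationary point of $F$ determines $v_T$. If $n\ge2^Md/(p^2\varepsilon^2)$, the claimed bound already holds. Otherwise, set $\Lambda:=\log(KG/(\varepsilon\alpha))$. Then $\log(nT)\le C(\Lambda+\log d)$ and $M\le C\Lambda$. Since $\log d\le2\sqrt d$, the third condition in (1), with a large enough constant, ensures that $k=\lfloor d/(2M)\rfloor$ meets the hypotheses of Lemma A.2 and Theorem C.1. Hence
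$$n\ge\frac{c\,2^Md}{p^2\varepsilon^2}\ge c\,K\,\frac{dG^2}{\varepsilon^2\alpha^2}.\qquad∎$$

## D The Upper Bound and the Corollaries

**Lemma D.1.** *Suppose that a user holds a vector $g$ with a public bound $\|g\|\le A$. One $\varepsilon$-private bit yields an estimate $\hat g$ with $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le8dA^2/\varepsilon^2$.*

*Proof.* The server draws $\xi\sim\mathcal N(0,I_d)$. With $a:=\tanh(\varepsilon/2)$, the user sends $Y\in\{\pm1\}$ with conditional mean $a\,(\|g\|/A)\operatorname{sign}\langle g,\xi\rangle$. This bit is $\varepsilon$-private because $(1+a)/(1-a)=e^\varepsilon$.

Set $\hat g:=\sqrt{\pi/2}\,AY\xi/a$. It is unbiased because $\|g\|\,\mathbb E[\xi\operatorname{sign}\langle g,\xi\rangle]=\sqrt{2/\pi}\,g$. Its second moment is $\pi dA^2/(2a^2)$, and $a\ge0.46\varepsilon$. ∎

*Proof of Theorem 3.3.* If $K=\Delta L_0/\alpha^2$, set $(L_*,\ell):=(L_0,1)$. Otherwise, set $(L_*,\ell):=(L,\lceil G/\alpha\rceil)$. In both cases $F$ is $L_*$-smooth.

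Let $h:=\alpha/(9L_*)$ and $N:=\lceil9\Delta/(\alpha h)\rceil$. Starting from $x_0=0$, iterate $x_{t+1}:=x_t-h\hat g_t/\|\hat g_t\|$, with the convention $0/0=0$. The estimate $\hat g_t$ is formed from fresh users through Lemma D.1:

- If $\ell$ divides $t$, average the estimates of $\nabla f(x_t;z_i)$ from $b_0:=\lceil5184\,dG^2/(\varepsilon\alpha)^2\rceil$ users, with $A=G$.
- Otherwise, add to $\hat g_{t-1}$ the average of the estimates of $\nabla f(x_t;z_i)-\nabla f(x_{t-1};z_i)$ from $b_1:=\lceil64\,d\ell/\varepsilon^2\rceil$ users, with $A=Lh$.

Each user sends one private bit, so the protocol is $\varepsilon$-LDP.

Since the last multiple of $\ell$, the error $e_t:=\hat g_t-\nabla F(x_t)$ is a sum of martingale differences. The first has second moment at most $\alpha^2/648$, and each later one has second moment at most $\alpha^2/(648\ell)$. Hence $\mathbb E\|e_t\|\le\alpha/18$. Smoothness gives
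$$F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|e_t\|+L_*h^2/2.$$
Sum over $t<N$. A uniformly chosen iterate has expected gradient norm at most $\alpha/9+\alpha/9+\alpha/18<\alpha/3$, and Markov's inequality gives the success probability.

The number of users is $Nb_0$ in the first case and at most $\lceil N/\ell\rceil b_0+Nb_1$ in the second. Both are at most $C(1+K)dG^2/(\varepsilon\alpha)^2$. ∎

*Proof of Corollary 3.4.* If $F$ is $(\alpha/\beta)$-smooth, every $(\beta,\alpha)$-Goldstein stationary point is $2\alpha$-stationary. Theorem 3.2 with accuracy $2\alpha$, $L=\infty$, and $L_0=\alpha/\beta$ gives the lower bound.

For the upper bound, we use the following result of Cutkosky et al. (2023). Let $F$ be continuously differentiable with $F(0)-\inf F\le\Delta$. Given unbiased gradient estimates with second moment at most $\Gamma^2$, their method makes
$$O\Big(\frac{\Gamma^2\Delta}{\beta\alpha^3}+\frac\Delta{\beta\alpha}+\frac{\Gamma^2}{\alpha^2}\Big)$$
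calls. It returns a point $x$ for which the distance from $0$ to the convex hull of $\{\nabla F(y):\|y-x\|\le\beta\}$ has expectation at most $\alpha/3$. Answer each call with a fresh user and Lemma D.1, so that $\Gamma^2=8dG^2/\varepsilon^2$, and apply Markov's inequality. ∎

*Proof of Corollary 3.5.* We use the standard reduction to pure privacy (cf. Bun et al., 2018). Let $\mathcal R$ be an $(\varepsilon,\delta)$-private randomizer, and fix an input $z^\circ$. For each $z$, clip the density of $\mathcal R(z)$ so that it lies between $e^{-\varepsilon}$ and $e^\varepsilon$ times that of $\mathcal R(z^\circ)$. This removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by only adding, or only removing, mass within the same band.

The resulting randomizer is $2\varepsilon$-private and is within total variation $\delta$ of $\mathcal R$ on every input. Replacing all $n$ randomizers in this way gives a $2\varepsilon$-LDP protocol that succeeds with probability at least $2/3-n\delta\ge1/2$. Theorem 3.2 applies to it. ∎
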